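\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Good}{\mathcal{G}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\half}{\tfrac12}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Dirichlet Process Mixtures of Poisson Regressions with Many
Categorical Covariates:\\ A Consistency Threshold at Six Categories}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the regression estimate of a Dirichlet process mixture of
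generalized linear models (DP-GLM) for a count response and $d$
covariates with $K\ge2$ categories each. The model is the Poisson DP-GLM
of Hannah, Blei and Powell, with an indicator for every category,
uniform Dirichlet and centered isotropic Gaussian base measures, and
fixed hyperparameters. The data come from a strictly positive law whose
response is mixed Poisson given the covariates. For fixed $K$ and all
sufficiently large $d$, we prove that some moment condition on the
response guarantees consistency if and only if $K\le5$. In that case
exponentially many moments are needed: $4d^2K^{d/2}$ suffice and
$K^{d/3-o(d)}$ do not. For $K\ge6$ we construct a law in the
Kullback--Leibler support of the prior, with all Poisson rates at most
one, under which the estimate is almost surely unbounded at every
covariate value. These examples disprove the general asymptotic
unbiasedness theorem originally stated for the DP-GLM.
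\end{abstract}

\section{Introduction}

This paper concerns the regression of a count $Y$ on a vector $X$ of $d$
categorical covariates, each with $K\ge2$ categories. The target is the
mean function
\[
  m_0(x)=\E[Y\mid X=x].
\]
We call each value of $x$ a \textit{cell}. There are finitely many
cells, so the average response in each cell converges as soon as $\E Y$
is finite. Cell averages are noisy, and one would like to share
information between cells without giving up this guarantee.

The \textit{Dirichlet process mixture of generalized linear models}
(DP-GLM) of \citet{HBP} shares information by clustering. For count
data, each cluster has a product distribution for the covariates and a
log-linear Poisson regression for the response. The general convergence
theorem of that paper asks for two properties of the true law:
Kullback--Leibler support and a finite conditional mean. It would make
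the DP-GLM as safe as cell averages for any law in the support of the
prior.

We determine how much of this guarantee can hold. We use the form of
prior that \citet{HBP} applied to their solar flare data, and we consider
strictly positive laws with a mixed Poisson response. When $d$ is large,
the answer depends on the number of categories. With at most five
categories the estimate is consistent under a moment condition, and the
number of moments required grows exponentially with $d$. With six or
more categories no moment condition is enough. The estimate can be
unbounded even when the response is stochastically smaller than a
Poisson variable with mean one.

The cause is extrapolation. A cluster keeps weight of order $1/n$ on a
category it has never seen. If its regression predicts a rate much
larger than $n$ there, it dominates the estimate while having almost no
effect on the likelihood. Such a cluster has coefficients of order
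$\log n$, on which the Gaussian base measure puts a penalty of order
$(\log n)^2$. This outweighs the penalty of order $\log n$ for an extra
cluster. Among the mixtures that fit the data, the posterior therefore
favors those with the least total squared norm of the coefficients. Our
proofs decide when such a mixture must contain a harmful cluster.

Section~\ref{sec:related} discusses earlier work, and
Section~\ref{sec:background} collects the standard facts that we use.
Section~\ref{sec:model} specifies the model and explains where the
number six comes from. Section~\ref{sec:theory} states the results, and
Section~\ref{sec:conclusion} lists what remains open. The proofs are in
the Appendix.

\section{Related work}\label{sec:related}

Regression through a joint mixture for covariates and response was
developed by \citet{MEW} for continuous data and by \citet{SN} for
classification. \citet{HBP} extended it to general response families,
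and theirs is the work closest to ours. \citet{WDPT} found that the
covariates can dominate the clustering and degrade prediction; see
\citet{WIP} for a survey. The failure studied here is of a different
kind. It occurs for a fixed number of covariates as the sample grows,
and it comes from the prior on the regression coefficients.

Kullback--Leibler support gives weak consistency of the posterior
\citep{Schwartz}. It does not give Hellinger consistency in general
\citep{BSW}, and Bayes estimates of a location can be inconsistent under
Dirichlet priors \citep{DF}. Our sample space is countable, so weak and
Hellinger consistency coincide, and both hold in our examples. The
difficulty is that the mean is an unbounded functional. \citet{CDW} prove
consistency of a $p$th moment from Kullback--Leibler support, a moment
of order $p+\delta$ for the truth, and a posterior bound on the moment
of that order. They verify such a bound for a Gaussian location mixture
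with a smooth sub-Gaussian truth. They also show, using a prior that
changes with $n$, that the bound cannot be dropped. Our examples use a
fixed prior taken from practice, and our positive result assumes nothing
about the posterior.

For counts, \citet{SW} study Poisson mixtures under moment conditions
without covariates. \citet{PV} study the robustness of Bayesian mixed
Poisson regression as an observation moves to infinity. We know of no
earlier result showing that the moments needed by a DP-GLM depend on the
number of covariates or categories.

Several of our tools are borrowed. The idea that prior mass decides
between mixtures that fit equally well is central to \citet{RM}. We use
the bound of \citet{Walker} for convex sets of densities, and squared
polynomials that vanish on the support of a mixing measure, as in
\citet{Lindsay}. Poisson process calculus for normalized random measures
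is developed in \citet{JLP}. The exchange of coordinate blocks in
Appendix~\ref{app:heavy} adapts the fooling set argument of
communication complexity \citep{KN}.

\section{Mathematical background}\label{sec:background}

We write $|\cdot|$ for the Euclidean norm of a vector, the total mass of
a measure, or the size of a set. Throughout, $L=\log n$.

\paragraph{Dirichlet Processes.}
A draw $P\sim\mathrm{DP}(\alpha\G_0)$ can be written as
$P=\sum_{c\ge1}\pi_c\delta_{\theta_c}$. The $\theta_c$ are independent
draws from $\G_0$, and each $\pi_c$ is an independent
$\mathrm{Beta}(1,\alpha)$ fraction of the mass not yet used
\citep{Sethuraman}. Let $J_A$ be the first index with
$\sum_{c>J_A}\pi_c<n^{-A}$. The negative logarithms of the unused masses
form a Poisson process of rate $\alpha$. Hence $J_A-1$ is Poisson with
mean $\alpha AL$, and
\begin{equation}\label{eq:J}
  \E\,z^{J_A}=e^{O(L)}\qquad\text{for fixed }z\ge1\text{ and }A>0.
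\end{equation}
If $\G_0$ has full support, then every nonempty weakly open set of
probability measures has positive prior probability
\citep[Chapter 4]{GV}.

\paragraph{Gamma Processes.}
Let $\Xi=\{(s_c,\theta_c)\}$ be a Poisson process with intensity
$\mu(ds,d\theta)=\alpha s^{-1}e^{-s}ds\,\G_0(d\theta)$. Then
$\sum_cs_c$ is $\mathrm{Gamma}(\alpha,1)$ and is independent of
$\sum_cs_c\delta_{\theta_c}/\sum_cs_c\sim\mathrm{DP}(\alpha\G_0)$
\citep[Chapter 4]{GV}. The Mecke formula \citep[Chapter 4]{LP} states
that for measurable $h\ge0$,
\[
 \E\sum_{\xi_1,\dots,\xi_R\in\Xi\text{ distinct}}h(\xi_{1:R},\Xi)
 =\int\E\,h\big(\xi_{1:R},\Xi\cup\{\xi_1,\dots,\xi_R\}\big)\,
 \mu^R(d\xi_{1:R}).
\]

\paragraph{Projections of Finite Sets.}
Let $S$ be a finite set of $m$-tuples. If every projection of $S$ onto
$r$ coordinates has at most $T$ elements, then $|S|\le T^{m/r}$. This is
a case of Shearer's inequality \citep{CGFS}.

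\section{The Poisson DP-GLM}\label{sec:model}

\subsection{Model formulation}

Let $\X=\{0,\dots,K-1\}^d$. A cell is coded by the vector
$\phi(x)\in\R^{1+dK}$ consisting of a one and the indicators
$\1\{x_j=k\}$. Thus $|\phi(x)|^2=d+1$. We write $e_0$ for the unit vector
of the intercept. A component $\theta=(w,\beta)$ has a probability vector
$w_j$ for each covariate, and its kernel is
\[
 k_\theta(x,y)=w(x)\,\Poi(y\mid\lambda(x)),\qquad
 w(x)=\prod_{j=1}^dw_{j,x_j},\qquad
 \lambda(x)=e^{\ip{\beta}{\phi(x)}}.
\]
The prior $\Pi$ on the joint mass function is given by
\begin{equation}\label{eq:model}
 f_P=\int k_\theta\,P(d\theta),\qquad P\sim\mathrm{DP}(\alpha\G_0),
 \qquad
 \G_0=\mathrm{Dirichlet}(1,\dots,1)^{\otimes d}\otimes N(0,\sigma^2I).
\end{equation}
The constants $\alpha,\sigma>0$ are arbitrary and fixed. All of our
results concern Model~\eqref{eq:model}.

\subsection{Posterior prediction}

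Let $Z_i=(X_i,Y_i)$ and $D=(Z_1,\dots,Z_n)$. The predictive mass function
is $f_n=\E[f_P\mid D]$. The regression estimate is its conditional mean,
\begin{equation}\label{eq:estimate}
 \hat m_n(x)=\frac{T_n(x)}{\sum_yf_n(x,y)},\qquad
 T_n(x)=\sum_yyf_n(x,y)
 =\E\Big[\sum_c\pi_cw_c(x)\lambda_c(x)\Bigm|D\Big].
\end{equation}
Note that $\hat m_n(x)\ge T_n(x)$.

No component rules out a category. Condition on the data, the component
labels of the observations, and all $\pi_c$ and $\beta_c$. The vectors
$w_{c,j}$ are then independent and Dirichlet, with
\begin{equation}\label{eq:smooth}
 \E[w_{c,j,k}\mid D,\text{labels},\pi,\beta]\ge\frac1{n+K}.
\end{equation}

\subsection{Extrapolation by a single component}\label{sec:extrap}

A \textit{box} is a nonempty set $B=B_1\times\dots\times B_d\subset\X$.
The span of $\phi(B)$ consists of the vectors $b$ with
\begin{equation}\label{eq:span}
 b_{jk}=0\quad(k\notin B_j),\qquad\sum_{k\in B_j}b_{jk}=b_0
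 \qquad\text{for all }j.
\end{equation}
Let $\ell(x)=\sum_j\ell_j(x_j)$. Write $\bar\ell_j$ for the average of
$\ell_j$ over $B_j$, and set $\bar\ell=\sum_j\bar\ell_j$. The shortest
$b$ with $\ip b{\phi(x)}=\ell(x)$ on $B$ is the one that satisfies
\eqref{eq:span}. It has $b_{jk}=\ell_j(k)-\bar\ell_j+b_0/|B_j|$ for
$k\in B_j$, and
\begin{equation}\label{eq:minnorm}
 b_0=\frac{\bar\ell}{1+\sum_j|B_j|^{-1}},\qquad
 |b|^2=\sum_j\sum_{k\in B_j}(\ell_j(k)-\bar\ell_j)^2
 +\frac{\bar\ell^{\,2}}{1+\sum_j|B_j|^{-1}}.
\end{equation}

This gives an informal account of the threshold. Suppose a cluster sees
only $x_d=0$, and its rate is multiplied by $n^{-a}$ for each nonzero
covariate. Its shortest coefficient vector is $\beta=Lb$, and for large
$d$ Equation~\eqref{eq:minnorm} gives $b_{d,0}=b_0\approx-(K-1)a$.
Moving to $x_d=1$ removes this negative coefficient, so the predicted
rate at $(0,\dots,0,1)$ is about $n^{(K-1)a}$. This overcomes the weight
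$1/n$ when $(K-1)a>1$. On the other hand, the data pin down a small rate
in a mixture only when its square exceeds the noise level $n^{-1/2}$,
which requires $a<1/4$. The two requirements are compatible exactly when
$K\ge6$.

\section{Consistency of the Poisson DP-GLM Regression Estimate}
\label{sec:theory}

Let the data be independent draws from $f_0$. We call $\hat m_n$
\textit{consistent} at $f_0$ if $\hat m_n(x)\to m_0(x)$ almost surely for
every $x$. The general theorem of \citet[Theorem 5.1 of the arXiv
version]{HBP} asserts consistency under three conditions. With densities
taken with respect to counting measure, they are:
\begin{enumerate}[(H1)]
\item $\Pi\{\mathrm{KL}(f_0\|f_P)<\delta\}>0$ for every $\delta>0$;
\item $m_0(x)<\infty$ for every $x$;
\item for some $\delta>0$ and every $x$,
 $\int\sum_yy^{1+\delta}\,\Poi(y\mid\lambda(x))\,\G_0(d\theta)<\infty$.
\end{enumerate}
Condition (H3) always holds in Model~\eqref{eq:model}, because
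$\lambda(x)$ is lognormal under $\G_0$. The argument in that paper notes
that each $f_n$ has a finite moment of order $1+\delta$ and infers
uniform integrability. That inference needs a bound that is uniform in
$n$, and the examples below show that there may be none.

Let $\M$ be the class of laws that are positive at every $(x,y)$ and
have the form
\[
 f_0(x,y)=\int_{[0,\infty)}\Poi(y\mid\lambda)\,G_x(d\lambda)
\]
for finite measures $G_x$. It includes negative binomial and
zero-inflated Poisson responses. It also contains every strictly
positive law that satisfies (H1), since a limit in total variation of
mixed Poisson laws is mixed Poisson.

\subsection{The Number of Moments Required}

Let $p^*(K,d)$ be the infimum of all $p\ge1$ such that $\hat m_n$ is
consistent at every $f_0\in\M$ with $\E_{f_0}Y^p<\infty$. If there is no
such $p$, set $p^*(K,d)=\infty$.

\begin{theorem}\label{thm:main}
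Fix $K\ge2$. For all sufficiently large $d$, $p^*(K,d)$ is finite if and
only if $K\le5$. When $K\le5$,
\[
 K^{d/3-o(d)}\le p^*(K,d)\le4d^2K^{d/2}\qquad\text{as }d\to\infty.
\]
\end{theorem}

Theorem~\ref{thm:main} follows at once from the next theorem and the two
examples after it.

\begin{theorem}\label{thm:upper}
There is an absolute constant $d_0$ with the following property. If
$2\le K\le5$, $d\ge d_0$, $f_0\in\M$ and $\E_{f_0}Y^p<\infty$ for
$p=4d^2K^{d/2}$, then $\hat m_n$ is consistent at $f_0$.
\end{theorem}

The proof is in Appendices~\ref{app:upper} and~\ref{app:geometry}. It
shows that any harmful component can be exchanged for several components
that fit essentially as well and have a much larger prior probability.

\subsection{Inconsistency Example: Six Categories and Bounded Rates}

\begin{theorem}\label{thm:six}
Let $K\ge6$, and let $d$ be sufficiently large in terms of $K$. There is
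an $f_0\in\M$ that satisfies (H1)--(H3), whose mixing measures $G_x$ are
concentrated on $(0,1]$, and under which
\[
 \limsup_{n\to\infty}\,n^{-1/20}\,\hat m_n(x)\ge1
 \quad\text{for every }x\in\X,\text{ almost surely.}
\]
\end{theorem}

The law contains components like the one in Section~\ref{sec:extrap},
tuned to a sparse sequence of sample sizes. The main task is to prove
that the posterior cannot break such a component into harmless pieces.
This is done in Appendix~\ref{app:six}.

\subsection{Inconsistency Example: Exponentially Many Moments}

\begin{theorem}\label{thm:heavy}
Let $K\ge2$ and $0<\zeta<1/3$, and let $d$ be sufficiently large in terms
of $K$ and $\zeta$. There is an $f_0\in\M$ that satisfies (H1)--(H3), has
$\E_{f_0}Y^p<\infty$ for $p=K^{(1/3-\zeta)d}$, and under which
\[
 \limsup_{n\to\infty}\,n^{-1}\max_x\hat m_n(x)\ge1
 \quad\text{almost surely.}
\]
\end{theorem}

Here rare large counts occur on the solution set of a system of linear
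equations. Covering that set with components of small slope is so
expensive that the posterior prefers an exponentially steep one. The
proof is in Appendix~\ref{app:heavy}.

In both examples the lower bound holds with probability tending to one
along a deterministic sequence of sample sizes. Convergence in
probability therefore fails too, and the bias is unbounded. Both bounds
are proved for $T_n$. They thus also apply to the variant that
\citet{HBP} compute, the posterior average of
$\E[Y\mid x,\theta_{1:n}]$, where $\theta_{1:n}$ are the parameters of
the observations. That conditional mean is a ratio whose denominator is
at most $n+\alpha$ and whose numerator has posterior mean
$(n+\alpha)T_n(x)$.

\section{Conclusions and Future Work}\label{sec:conclusion}

For Model~\eqref{eq:model} with many covariates, a moment condition
restores consistency over $\M$ exactly when the covariates have at most
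five categories. Even then the number of moments must grow like a power
of the number of cells.

We have not closed the gap between the exponents $1/3$ and $1/2$, and we
have not treated small $d$. The examples are asymptotic, and we make no
claim about how often the effect arises at practical sample sizes. The
threshold was derived for one indicator per category and equal prior
variances. It would be useful to know which codings, link functions or
base measures make a first moment sufficient.

\renewcommand{\theequation}{A-\arabic{equation}}
\setcounter{equation}{0}
\renewcommand{\thesubsection}{A-\arabic{subsection}}
\setcounter{subsection}{0}
\renewcommand{\thetheorem}{A-\arabic{theorem}}
\setcounter{theorem}{0}
\section*{Appendix}

The sample size $n$ is always taken to be large. Unless stated
otherwise, constants may depend on $K,d,\alpha,\sigma$ and on other
quantities that are fixed as $n$ grows. The vectors $w_j$ range over
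closed simplices, so a kernel may be supported on a box or a single
cell.

\subsection{Prior Mass}

\begin{lemma}\label{lem:mass}
Fix $A>0$. There is a constant $C$ such that the following hold.
\begin{enumerate}[(i)]
\item If $\theta=(w,\beta)$ and $|\beta|\le AL$, there is a set
$\mathcal N(\theta)$ with
$\G_0(\mathcal N(\theta))\ge e^{-|\beta|^2/(2\sigma^2)-CL}$ such that
$k_{\theta'}\ge(1-Cn^{-2})k_\theta$ on $\{y\le n\}$ for all
$\theta'\in\mathcal N(\theta)$.
\item If $g=\sum_{l\le R}p_lk_{\theta^{(l)}}$ is a probability mixture
with $R\le n$ and all $|\beta^{(l)}|\le AL$, and if $\max_iY_i\le n$,
then
\[
 \int\prod_if_P(Z_i)\,d\Pi\ge
 \exp\Big(-\sum_l\frac{|\beta^{(l)}|^2}{2\sigma^2}-CRL\Big)\prod_ig(Z_i).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $A'=A\sqrt{d+1}+3$. Define $\mathcal N(\theta)$ by
$w'_{jk}\ge(1-n^{-2})w_{jk}$ for all $j,k$ and
$|\beta'-\beta|\le n^{-A'}$. The first condition has probability
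$n^{-2d(K-1)}$, and the second has probability at least
$e^{-|\beta|^2/(2\sigma^2)-CL}$. All rates on $\mathcal N(\theta)$ are at
most $2n^{A'-3}$, and the derivative of $\log\Poi(y\mid e^t)$ in $t$ is
$y-e^t$. This gives (i).

For (ii), require for each $l\le R$ that the $l$th stick-breaking atom
lie in $\mathcal N(\theta^{(l)})$ and that
$0\le\pi_l-(1-n^{-2})p_l\le n^{-4}$. The unused mass stays above
$n^{-2}/2$. So the conditional density of each $\pi_l$ is at least
$n^{-C}$ on its interval. On this event $f_P\ge(1-1/n)g$ on $\{y\le n\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

The proof has three parts.
\begin{itemize}
\item[1)] The posterior concentrates near the empirical distribution.
\item[2)] A component that has a cheaper replacement is very unlikely.
\item[3)] Every harmful component has a cheaper replacement. This part is
deterministic and is proved in Appendix~\ref{app:geometry}.
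\end{itemize}
Set
\[
 \kappa=d^{-2},\qquad\eps=\kappa K^{-d/2},\qquad M=n^{\eps/4}.
\]
Since $p=4/\eps$, almost surely $\max_{i\le n}Y_i\le M$ for all large
$n$. Let $N(x,y)$ be the number of observations equal to $(x,y)$, and let
$\hat f=N/n$. The statements of this subsection hold almost surely for
all large $n$.

\begin{lemma}\label{lem:density}
The density of the posterior with respect to the prior is at most
\[
 \exp\big(n^{\eps/2}-n\|f_P^{1/2}-\hat f^{1/2}\|_2^2\big).
\]
\end{lemma}

\begin{proof}
Clip the rates in $f_0$ to $[1/n,M]$. The resulting law is at least
$e^{-1/n}f_0$ on $\{y\le M\}$. By Carath\'eodory's theorem it agrees
there with a mixture of at most $K^d(M+1)+1$ single-cell kernels with
rates in $[1/n,M]$. Each of these can be given the coefficient vector
$(\log\lambda)e_0$, of norm at most $L$. Lemma~\ref{lem:mass} then bounds
the marginal likelihood below by $e^{-CML^2}\prod_if_0(Z_i)$.

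The expectation of $\1\{\max_iY_i\le M\}\prod_i(\hat f/f_0)(Z_i)$ is at
most the number of possible values of $\hat f$, which is at most
$(n+1)^{K^d(M+1)}$. Markov's inequality and the Borel--Cantelli lemma
give $\prod_i(\hat f/f_0)(Z_i)\le e^{CML}$. Finally,
$\prod_i(f_P/\hat f)(Z_i)=e^{-n\mathrm{KL}(\hat f\|f_P)}$, the divergence
is at least $\|f_P^{1/2}-\hat f^{1/2}\|_2^2$, and $ML^2=o(n^{\eps/2})$.
\end{proof}

We now use the gamma process. Let $F=\sum_cs_ck_{\theta_c}$, and let
$\E_\Gamma$ denote expectation under its prior with the data held fixed.
Let $\Q$ be the law with density $\prod_iF(Z_i)/\mathcal Z$, where
$\mathcal Z=\E_\Gamma\prod_iF(Z_i)$. Under $\Q$ the mass $|F|$ is
$\mathrm{Gamma}(n+\alpha,1)$. It is independent of $F/|F|$, which has the
posterior law of $f_P$. Hence $\E_\Q F=(n+\alpha)f_n$. Define
\[
 \Good=\big\{F:\|F^{1/2}-N^{1/2}\|_2\le n^{\eps/2}/2\big\}.
\]
If $F\notin\Good$, then $\big||F|^{1/2}-n^{1/2}\big|>n^{\eps/2}/4$ or
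$n\|f_P^{1/2}-\hat f^{1/2}\|_2^2>n^\eps/16$. The prior mean of
$\sum_{x,y}(1+y)f_P(x,y)$ is finite. Gamma tail bounds and
Lemma~\ref{lem:density} therefore give
\begin{equation}\label{eq:offgood}
 \E_\Q\Big[\1_{\Good^c}\sum_{x,y}(1+y)F(x,y)\Big]\le e^{-cn^\eps}
\end{equation}
for some $c>0$. On $\Good$ we have
\begin{equation}\label{eq:ongood}
 |F|\le2n,\qquad\|F-N\|_1\le2n^{1/2+\eps/2},\qquad F\{y>M\}\le n^\eps/4.
\end{equation}

An \textit{atom} is a measure $\nu=sk_{(w,\beta)}$. Write $\beta=Lb$ and
call $|b|^2$ the \textit{cost} of the atom. Define
\[
 u(x)=\log_n(sw(x)),\qquad\eta(x)=\ip b{\phi(x)},\qquad v=u+\eta.
\]
In cell $x$ the atom has mass $n^{u(x)}$ and rate $n^{\eta(x)}$, and it
contributes $n^{v(x)}$ to $\sum_yyF(x,y)$. We call $\eta(x)$ its
\textit{level}. An atom is \textit{admissible} if $w$ is strictly
positive, $s\le2n$, and
\begin{equation}\label{eq:admissible}
 u(x)>\eps\ \Longrightarrow\ \eta(x)\le\eps.
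\end{equation}
In particular $u\le1+\eps$. By \eqref{eq:ongood}, all atoms of an
$F\in\Good$ are almost surely admissible. An atom is \textit{harmful} if
$|b|^2>K^d$, or if some cell has $\eta>1/4$ and $v>1-\kappa$.

\begin{definition}\label{def:replace}
A measure on $\{0,1,\dots\}$ is \emph{faint} if it is a finite sum of
nonnegative multiples of Poisson laws with rates at most $n^{-\eps}$. Let
$\nu'$ be a sum of at most $K^d+2$ atoms, each of mass at most $2n$. It
\emph{replaces} $\nu$ if in every cell $x$ there are decompositions
$\nu(x,\cdot)=\nu_a+\nu_f$ and $\nu'(x,\cdot)=\nu_a'+\nu_f'$ into
nonnegative measures such that
\begin{enumerate}[(i)]
\item $\nu_a'\ge\nu_a$ on $\{y\le M\}$ and $|\nu_a'|\le|\nu_a|+1$;
\item $\nu_f$ and $\nu_f'$ are faint, and
$\|\nu_f'-\nu_f\|_1\le10n^{1/2-\eps}$.
\end{enumerate}
The cost of $\nu'$ is the sum of the costs of its atoms.
\end{definition}

\begin{lemma}\label{lem:geometry}
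If $2\le K\le5$ and $d\ge d_0$, every admissible harmful atom has a
replacement of cost at most $\min\{K^d,|b|^2-\kappa^2/2\}$.
\end{lemma}

To use this lemma, define for a finite measure $\nu$
\[
 \Psi(\nu)=\frac{e^{-|\nu|}}{\mathcal Z}\,\E_\Gamma\prod_i(F+\nu)(Z_i).
\]
Define $\Psi_\Good(\nu)$ in the same way, with $\1\{F+\nu\in\Good\}$
inside the expectation.

\begin{lemma}\label{lem:exchange}
If an admissible atom $\nu$ has a replacement of cost $q\le K^d$, then
$\Psi_\Good(\nu)\le\exp(qL^2/(2\sigma^2)+CL)$, where $C$ does not depend
on $\nu$.
\end{lemma}

\begin{proof}
Let $\nu'$ be the replacement. Put $\nu''=\nu'+k_0$, where $k_0$ is the
kernel with uniform $w$ and $\beta=0$. We first show that
$\Psi_\Good(\nu)\le C\Psi(\nu'')$.

Let $y_0=\lceil3/\eps\rceil$. A faint measure of mass $O(n)$ gives mass
$O(n^{-2})/y!$ to each $y>y_0$, which is less than $k_0(x,y)$. Let $\tau$
be the signed measure equal in each cell to
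$(\nu_f'-\nu_f)\1\{y\le y_0\}$, and let $\bar\tau$ be its total signed
mass. Then $\nu''\ge\nu+\tau$ at every observation, and
$|\nu''|\le|\nu|+\bar\tau+C$.

Suppose $H=F+\nu\in\Good$. Since $f_0$ is strictly positive,
$N(x,y)\ge cn$ for $y\le y_0$. At these points
$N/H=1+O(n^{-1/2+\eps/2})$. Since $\|\tau\|_1=O(n^{1/2-\eps})$,
\[
 \sum_x\sum_{y\le y_0}N(x,y)\log\Big(1+\frac{\tau(x,y)}{H(x,y)}\Big)
 =\bar\tau+O(n^{-\eps/2}).
\]
It follows that
$e^{-|\nu|}\prod_i(F+\nu)(Z_i)\le Ce^{-|\nu''|}\prod_i(F+\nu'')(Z_i)$,
which proves the claim.

Now write $\nu''=\sum_{l\le R}s_lk_{\theta_l}$, with $R\le K^d+3$. Let
$S_l=[s_l+1,s_l+2]\times\mathcal N(\theta_l)$. If
$(s_l',\theta_l')\in S_l$, then $s_l'k_{\theta_l'}\ge s_lk_{\theta_l}$ at
every observation. Hence
$\Psi(\sum_ls_l'k_{\theta_l'})\ge e^{-2R}\Psi(\nu'')$. By the Mecke
formula, the $\Q$-expected number of tuples of distinct points of $\Xi$
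in $S_1\times\dots\times S_R$ is at least
\[
 e^{-2R}\,\Psi(\nu'')\prod_{l\le R}
 \frac{\alpha\,\G_0(\mathcal N(\theta_l))}{2n+2}.
\]
Each point in such a tuple has $s\ge1$. So this expectation is at most
$\E_\Q|F|^R\le(n+\alpha+R)^R$. Lemma~\ref{lem:mass}(i) completes the
proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $x$. By the Mecke formula and Lemmas~\ref{lem:geometry}
and~\ref{lem:exchange},
\begin{align*}
 \E_\Q\Big[\1_\Good\sum_{c\text{ harmful}}s_cw_c(x)\lambda_c(x)\Big]
 &=\alpha\int_{\text{harmful}}w(x)\lambda(x)\,
   \Psi_\Good(sk_\theta)\,ds\,\G_0(d\theta)\\
 &\le e^{CL}\int\exp\Big(\sqrt{d+1}\,|\beta|
 -\frac{\max\{\kappa^2L^2/2,\ |\beta|^2-K^dL^2\}}{2\sigma^2}\Big)d\beta.
\end{align*}
Splitting the integral at $|\beta|^2=2(K^d+1)L^2$ shows that this is at
most $\exp(-\kappa^2L^2/(4\sigma^2)+O(L))$, which tends to zero.

The other atoms have levels at most $A-2$, where
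$A=2+\sqrt{(d+1)K^d}$. Let $J$ be the least number of atoms that carry
all but a fraction $n^{-A}$ of the mass of $F$. It is a function of $P$
and is at most $J_A$. Jensen's inequality, \eqref{eq:J} and
Lemma~\ref{lem:density} give $\E_\Q J\le\log\E_\Q e^J\le2n^{\eps/2}$. On
$\Good$, the atoms that are not harmful and have $\eta(x)>1/4$ contribute
at most $Jn^{1-\kappa}+1$ to $\sum_yyF(x,y)$. This has expectation
$o(n)$, because $\eps\le\kappa$.

On $\Good$, the atoms with $\eta(x)\le1/4$ contribute $o(1)$ to
$\sum_{y>n^{1/3}}yF(x,y)$. We have thus shown that
$\E_\Q[\1_\Good\sum_{y>n^{1/3}}yF(x,y)]=o(n)$. By \eqref{eq:ongood}, on
$\Good$ we also have
\[
 \sum_{y\le n^{1/3}}yF(x,y)=\sum_iY_i\1\{X_i=x\}+O(n^{5/6+\eps/2}).
\]
Equation~\eqref{eq:offgood} and the strong law now give
$T_n(x)\to\sum_yyf_0(x,y)$. Equations \eqref{eq:offgood} and
\eqref{eq:ongood} also give $\sum_yf_n(x,y)\to\sum_yf_0(x,y)>0$.
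\end{proof}

\subsection{Proof of Lemma~\ref{lem:geometry}}\label{app:geometry}

In this subsection the constants in $O(\kappa)$ are absolute, and $d$ is
larger than an absolute constant. Recall that $\eps\le\kappa=d^{-2}$. We
use three elementary facts. The probability $\Poi(y\mid\lambda)$
decreases in $\lambda$ for $\lambda\ge y$. Also
\begin{equation}\label{eq:poisson}
 \|\Poi(\lambda)-\Poi(\lambda')\|_1\le2|\lambda-\lambda'|,\qquad
 \|\Poi(\lambda)-(1-\lambda)\delta_0-\lambda\delta_1\|_1\le2\lambda^2.
\end{equation}

An atom on a single cell $x$ with level $h$ can be given the vector
$h\phi(x)/(d+1)$, of cost $h^2/(d+1)$. Suppose first that $|b|^2>K^d$.
Use one such atom in every cell, with mass $n^{u(x)}$ and level $\eta(x)$
clipped to $[-1,\eps]$. This is a replacement of cost at most
$K^d/(d+1)$, as required.

We may therefore assume that $|b|^2\le K^d$ and that a cell $x^\circ$ has
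$\eta(x^\circ)>1/4$ and $v(x^\circ)>1-\kappa$. Suppose, for a
contradiction, that no replacement costs at most $|b|^2-\kappa^2/2$.

\paragraph{Step 1: Patches.}
The \textit{patch} at $x$ is the single-cell atom with mass $n^{u(x)}$
and level $\eta(x)$ clipped to $[-6\eps,\eps]$. If $u(x)\le\half+5\eps$,
the patch meets Definition~\ref{def:replace} in cell $x$. Indeed,
clipping from above gives (i), and clipping from below gives (ii) with
error at most $2n^{1/2-\eps}$. The definition is still met if we add to
the patch a faint measure of mass at most $n^{1/2-\eps}$ and any measure
of mass at most one. All patches together cost at most
$36\eps^2K^d/(d+1)\le\kappa^2/2$.

Write $u(x)=\max u-\sum_j\gamma_j(x_j)$, with $\min_k\gamma_j(k)=0$. Let
$B$ be the box with
\[
 B_j=\{k:\gamma_j(k)<\half-4\eps\}.
\]
Cells outside $B$ have $u\le\half+5\eps$, and we always patch them. Our
supposition implies:
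\begin{quote}
$(*)$ If one or two atoms supported on $B$, together with patches,
replace $\nu$, then these atoms have total cost greater than
$|b|^2-\kappa^2$.
\end{quote}
For example, restrict $\nu$ to $B$ and project $b$ on the span of
$\phi(B)$. By $(*)$, the projection moves $b$ by less than $\kappa$. So
\eqref{eq:span} gives, for every $j$,
\begin{equation}\label{eq:balance}
 |b_{jk}|\le\kappa\quad(k\notin B_j),\qquad
 \sum_{k\in B_j}b_{jk}=b_0+O(\kappa).
\end{equation}

\paragraph{Step 2: Cells where the mean is visible.}
Let $V=\{x\in B:u(x)>\eps,\ v(x)>\half-2\eps\}$. We claim that $V$ is
nonempty.

Suppose it is empty. Keep the masses $n^u$ on $B$, and use any vector
$b'$ whose levels satisfy $\eta'\le\min\{-\eps,\half-\eps-u\}$ on $B$.
Patch the cells with $u\le\half-\eps$. The other cells of $B$ have
$v\le\half-2\eps$ and hence $\eta<-\eps$. There the old and new measures
are faint and differ by at most $2n^{1/2-\eps}$. So we have a
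replacement.

Taking $b'=-e_0$ in $(*)$ gives $|b|^2<1+\kappa^2$. We may also take
$b'=\min(b,0)-\eps e_0$, with the minimum taken entrywise, because then
$\eta'\le\min(\eta,0)-\eps$. This gives $|\max(b,0)|^2<\kappa^2+5\eps$.
Then $\eta(x^\circ)^2\le(d+1)(\kappa^2+5\eps)<1/16$, a contradiction. The
claim follows.

By \eqref{eq:admissible}, every $x\in V$ has $\eta(x)\le\eps$ and hence
$u(x)>\half-3\eps$. A cell of $B$ that differs from $x$ in one coordinate
therefore has $u>\eps$. Let $z$ maximize $v$ on $B$. Since $v$ is a sum
of functions of single coordinates, changing the coordinates of a cell of
$B$ to those of $z$, one at a time, never decreases $v$. Following such a
path from a point of $V$ shows that $z\in V$. Following such paths
backwards from $z$ shows that
\[
 V=\{x\in B:v(x)>\half-2\eps\}.
\]
Thus every cell of $B$ has $\eta\le\eps$ or $v\le\half$, and so
$x^\circ\notin B$.

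\paragraph{Step 3: The intercept is negative.}
For each $j$ with $x_j^\circ\notin B_j$, let $\Delta_j$ be the change in
$v$ when $z_j$ is changed to $x_j^\circ$. Then
\[
 1-\kappa<v(x^\circ)\le v(z)+\sum_j\Delta_j,\qquad v(z)\le1+2\eps.
\]
Fix the index $j$ with the largest change, and write $\Delta=\Delta_j$.
The display gives $\Delta\ge-3\kappa$. Let
\[
 V'=\{x\in V:v(x)+\Delta>\half+6\eps\}.
\]
We have $z\in V'$. Otherwise $\Delta\le8\eps$, and then
$v(x^\circ)\le\half+6\eps+8d\eps<1-\kappa$. Put $U=\max_{V'}u$. Then
\begin{equation}\label{eq:U}
 \half-3\eps<U\le1+\eps,\qquad
 v\le\half+9\kappa\quad\text{on }B\setminus V'.
\end{equation}

Take $x\in V'$, and let $\tilde x$ be $x$ with its $j$th coordinate
changed to $x_j^\circ$. Then $v(\tilde x)\ge v(x)+\Delta>\half+6\eps$,
while $u(\tilde x)\le\half+5\eps$. Hence $\eta(\tilde x)>\eps$, and
\eqref{eq:admissible} gives $u(\tilde x)\le\eps$. It follows that
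\[
 b_{j,x_j^\circ}-b_{j,x_j}=\eta(\tilde x)-\eta(x)\ge\Delta+u(x)-\eps.
\]
By \eqref{eq:balance},
\begin{equation}\label{eq:bj}
 b_{j,x_j}\le-u(x)+5\kappa\qquad(x\in V').
\end{equation}
For every $k\in B_j$ we have
$b_{jk}-\gamma_j(k)\le b_{j,x_j^\circ}-\gamma_j(x_j^\circ)-\Delta$ and
$\gamma_j(k)<\gamma_j(x_j^\circ)$. So $b_{jk}\le4\kappa$. Sum over
$k\in B_j$, and use \eqref{eq:bj} at a cell where $u=U$. With
\eqref{eq:balance}, this gives
\begin{equation}\label{eq:b0}
 b_0\le-U+O(\kappa).
\end{equation}

\paragraph{Step 4: A coordinate with widely spread coefficients.}
By \eqref{eq:bj} at $z$ and \eqref{eq:b0},
\[
 \sum_{l\ne j}b_{l,z_l}=\eta(z)-b_0-b_{j,z_j}
 \ge v(z)+U-O(\kappa)\ge\half+U-O(\kappa).
\]
Also $\sum_l\gamma_l(z_l)=\max u-u(z)\le\half+4\eps$. By averaging there
is an $l\ne j$ for which $t=b_{l,z_l}$ and $g=\gamma_l(z_l)+\eps$ satisfy
\begin{equation}\label{eq:tg}
 t-\tfrac32g\ge\frac{U-1/4}{d}-O(\kappa)\ge\frac1{5d}.
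\end{equation}
Note that $0<g<\half-3\eps$. For $k\in B_l\setminus\{z_l\}$ put
$a_k=-b_{lk}$. \emph{Since $K\le5$, there are at most four such $k$.} By
\eqref{eq:balance} and \eqref{eq:b0},
\begin{equation}\label{eq:suma}
 \sum_ka_k\ge U+t-O(\kappa)>0.
\end{equation}

\paragraph{Step 5: Trading mass for rate.}
Set
\[
 \vartheta=\half(U-\half)+15\kappa\ge13\kappa,\qquad
 H_k=t+a_k-\vartheta.
\]
Choose a nonempty set $I\subset B_l\setminus\{z_l\}$ and numbers
$h_k\in[g,H_k]$ for $k\in I$. We form two atoms on $B$. For the first,
start from the restriction of $\nu$ to $B$. For each $k\in I$, raise
$b_{lk}$ by $h_k$ and multiply the masses of the cells with $x_l=k$ by
$n^{-h_k}$. This leaves $v$ unchanged. The second atom carries the
removed masses, which have product form, at the constant level
$-\half-2\eps$. By \eqref{eq:minnorm} with the box $\X$, it can be given
cost $(\half+2\eps)^2K/(K+d)\le1.3/d$.

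We check that these atoms, with patches, replace $\nu$. Only the cells
$x\in B$ with $x_l\in I$ need attention. Let $x'$ be $x$ with its $l$th
coordinate changed to $z_l$. The level $\eta'$ of the first atom
satisfies $\eta(x)\le\eta'(x)\le\eta(x')-\vartheta$.

If $u(x')\le\eps$, then $u(x)\le g$. In cell $x$ the first atom has mass
at most one, and the second is faint with mass at most $n^{1/2-\eps}$. We
patch $x$, and Step 1 applies.

If $u(x')>\eps$, then $\eta'(x)\le\eps-\vartheta\le-\eps$ by
\eqref{eq:admissible}. The old and new measures in cell $x$ are faint and
have equal masses. The first atom preserves the product of mass and rate.
By \eqref{eq:poisson}, the two measures differ by at most
$4n^{v(x)+\eta'(x)}+2n^{1/2-\eps}$. By \eqref{eq:U},
\[
 v(x)+\eta'(x)\le
 \begin{cases}
  U+2(\eps-\vartheta),&x\in V',\\
  \half+9\kappa+\eps-\vartheta,&x\notin V'.
 \end{cases}
\]
Both bounds are at most $\half-\eps$, so we have a replacement.

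The first atom costs $|b|^2-\sum_{k\in I}h_k(2a_k-h_k)$. Hence $(*)$
gives
\begin{equation}\label{eq:saving}
 \sum_{k\in I}h_k(2a_k-h_k)<1.4/d.
\end{equation}

\paragraph{Step 6: A choice that saves more.}
Suppose first that $t\ge0.01$ or $U\le0.99$. Take the $k$ with the
largest $a_k$. By \eqref{eq:suma}, $a_k\ge(U+t)/4-O(\kappa)$. With
\eqref{eq:tg}, this gives
\[
 H_k\ge\tfrac14(5t+1-U)-O(\kappa)\ge\max\{g,0.002\}.
\]
Let $I=\{k\}$ and $h_k=\max\{g,0.002\}$. Then
$2a_k-h_k\ge\tfrac14+\tfrac34g-h_k-O(\kappa)\ge0.1$. The left side of
\eqref{eq:saving} is at least $0.0002$, a contradiction for large $d$.

Suppose instead that $t<0.01$ and $U>0.99$. Then $\vartheta-t\ge0.235$,
and \eqref{eq:suma} gives
\[
 \sum_kH_k\ge U+t-4(\vartheta-t)-O(\kappa)\ge5t-O(\kappa).
\]
Let $I=\{k:H_k\ge g\}$ and $h_k=H_k$. By \eqref{eq:tg},
\[
 \sum_{k\in I}h_k\ge5t-4g-O(\kappa)\ge3.7/d-O(\kappa).
\]
For $k\in I$ we have $2a_k-h_k=h_k+2(\vartheta-t)\ge0.47$. The left side
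of \eqref{eq:saving} is at least $1.7/d$. This contradiction proves
Lemma~\ref{lem:geometry}.\qed

\subsection{Tools for the Two Examples}\label{app:tools}

The first lemma says that the posterior fits the data at no greater cost
than any given finite mixture that fits them. From now on $J=J_2$.

\begin{lemma}\label{lem:select}
For each $n$, let $D$ be a sample of size $n$ from a law $g_n$. Let
$\bar g_n$ be a mixture of a bounded number of kernels whose coefficient
vectors have total squared norm at most $(c_*+o(1))L^2$. Suppose that,
with probability tending to one, $\max_iY_i\le n$ and
$\prod_i(\bar g_n/g_n)(Z_i)\ge1/n$. Let $\mathcal E_n$ be a family of
boundedly many subsets of the sample space. Then there are $\delta_n\to0$
such that $\Pi(\mathcal A_n\mid D)\to1$ in probability, where
$\mathcal A_n$ is the event that
\[
 J\le L^3,\qquad\sum_{c\le J}|\beta_c|^2\le(c_*+\delta_n)L^2,\qquad
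 \max_{E\in\mathcal E_n}\big|f_P(E)^{1/2}-g_n(E)^{1/2}\big|
 \le\frac{L^2}{\sqrt n}.
\]
\end{lemma}

\begin{proof}
For an event $\mathcal C$ put
$I_m(\mathcal C)=\int_{\mathcal C}\prod_{i\le m}(f_P/g_n)(Z_i)\,d\Pi$.
By Lemma~\ref{lem:mass}, the integral over the whole space at $m=n$ is at
least $\exp(-(c_*+o(1))L^2/(2\sigma^2))$, with probability tending to
one. We compare this with $I_n(\mathcal C)$ for each way in which
$\mathcal A_n$ can fail, using Markov's inequality.

Always $\E I_n(\mathcal C)\le\Pi(\mathcal C)$. By \eqref{eq:J},
$\Pi(J>L^3)\le e^{-L^3+O(L)}$. The $\beta_c$ are independent of $J$ under
the prior. So for fixed $0<t<1/(2\sigma^2)$ and $\delta>0$,
\eqref{eq:J} also gives
\[
 \Pi\Big(\sum_{c\le J}|\beta_c|^2>(c_*+\delta)L^2\Big)
 \le e^{-t(c_*+\delta)L^2+O(L)}.
\]
Taking $t$ close to $1/(2\sigma^2)$ handles each fixed $\delta$, and
hence a sequence $\delta_n$ that tends to zero slowly enough.

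Finally, let $\mathcal C$ be the event that the last inequality fails for
a given $E$ in a given direction. The mass functions with this property
form a convex set. Each has Hellinger affinity at most $1-L^4/(2n)$ with
$g_n$. The ratio $I_m(\mathcal C)/I_{m-1}(\mathcal C)$ equals
$(f/g_n)(Z_m)$, for an $f$ in this set that depends only on
$Z_1,\dots,Z_{m-1}$. Therefore $\E I_n(\mathcal C)^{1/2}\le e^{-L^4/2}$.
\end{proof}

The second lemma turns a sequence of examples into one law. Let
$\mathcal H$ be the class of finite mixtures of laws
$\delta_x\otimes\Poi(\lambda)$, $\lambda>0$, in which every
$\delta_x\otimes\Poi(1)$ has positive weight. Let
$h_0=\mathrm{Unif}(\X)\otimes\Poi(1)$ and $n_0=1$.

\begin{lemma}\label{lem:glue}
Let $p\ge2$ and $n_0<n_1<\cdots$. For $i\ge1$, let
$h_i=(1-\rho_i)h_{i-1}+\rho_iq_i$, where $q_i$ is a finite mixture of
kernels and $\rho_i\E_{q_i}(1+Y)^p\le2^{-i}/n_{i-1}$. Let $\mathcal B_i$
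be an event that depends on the first $n_i$ observations and has
probability at least $1-2^{-i}$ under $h_i$. Then $f_0=\lim_ih_i$ belongs
to $\M$, has $\E_{f_0}Y^p<\infty$, and satisfies (H1)--(H3). Under $f_0$,
almost surely all but finitely many $\mathcal B_i$ occur.
\end{lemma}

\begin{proof}
The limit is a mixture of $h_0$, with positive weight, and of the $q_i$,
with weights at most $\rho_i$. This gives $f_0\in\M$ and the moment
bound. The total variation distance from $f_0$ to $h_i$ is at most
$\sum_{l>i}\rho_l\le2^{-i}/n_i$. So $\mathcal B_i$ fails under $f_0$ with
probability at most $2^{1-i}$, and the Borel--Cantelli lemma applies.

It remains to check (H1). Write $f_0=f_{P_0}$. Choose a nonempty open set
$O$ of parameters on which $k_\theta(x,y)\ge e^{-C(1+y)^2}$, and a point
$\theta_O\in O$. Fix $0<\rho<1/2$ and an integer $m$. On a weak
neighborhood of $(1-\rho)P_0+\rho\delta_{\theta_O}$ we have
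$P(O)>\rho/2$, and $f_P\ge(1-2\rho)f_0$ on $\{y\le m\}$. This
neighborhood has positive prior probability, and on it
\[
 \mathrm{KL}(f_0\|f_P)\le-\log(1-2\rho)
 +\E_{f_0}\big[\1\{Y>m\}\big(\log(2/\rho)+C(1+Y)^2\big)\big].
\]
Take $\rho$ small and then $m$ large.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:six}}\label{app:six}

Let $r=d-1$ and $\X_0=\{x:x_d=0\}$. Call the first $\lfloor r/100\rfloor$
coordinates \textit{auxiliary}. Give them slopes $a_j\in[0.004,0.005]$
such that the sums $a_i+a_j$, $i<j$, are distinct. For the other $j\le r$
let $a_j=0.22$. Define
\[
 \ell(x)=-\sum_{j\le r}a_j\1\{x_j\ne0\},\qquad
 \Omega=\{x\in\X_0:-0.23\le\ell(x)<0\}.
\]
Let $b^*$ be the shortest vector with $\ip{b^*}{\phi(x)}=\ell(x)$ on
$\X_0$, and let $c_*=|b^*|^2$. Put $x^\circ=(0,\dots,0,1)$. For $K\ge6$
and large $r$, Equation~\eqref{eq:minnorm} gives
\begin{equation}\label{eq:overshoot}
 \ip{b^*}{\phi(x^\circ)}=-b_0^*=\frac{(K-1)\sum_ja_j}{2K+r}
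 \ge\frac{1.089\,r}{2K+r}>1.08.
\end{equation}

We first prove a deterministic statement, which does not involve $n$.

\begin{lemma}\label{lem:rigid}
Let $r$ be sufficiently large in terms of $K$. Consider a finite family
of pairs $(\mu_c,b_c)$, where $\mu_c(x)=\prod_{j\le r}\mu_{c,j}(x_j)$ is
a product of nonnegative factors on $\X_0$. Put
$\eta_c(x)=\ip{b_c}{\phi(x)}$. Suppose that:
\begin{enumerate}[(a)]
\item $\sum_c|b_c|^2\le c_*$, and $|b_c|^2\ge0.002^2/(d+1)$ for each $c$;
\item if $x\in\X_0$ and $\eta_c(x)<0$, then $\mu_c(x)\le1$;
\item if $x\in\Omega$ and $\mu_c(x)>0$, then $\eta_c(x)\in\{0,\ell(x)\}$;
\item if $x\in\Omega$, then $\sum_{c:\,\eta_c(x)=\ell(x)}\mu_c(x)=1$.
\end{enumerate}
Then some $c$ has $b_c=b^*$ and $\mu_c>0$ on all of $\X_0$.
\end{lemma}

\begin{proof}
In this proof, constants in $O(\cdot)$ depend only on $K$. By
\eqref{eq:minnorm}, $c_*=O(r)$. By (a), the family has $O(r^2)$ members.

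Say that $c$ \textit{serves} $x$ if $\mu_c(x)>0$ and $\eta_c(x)=\ell(x)$.
An \textit{anchor} is a cell with two auxiliary coordinates equal to one
and all other coordinates zero. Its \textit{arms} are the cells $z^{jk}$
obtained by changing a zero coordinate $j\le r$ of the anchor $z$ to a
category $k\ne0$. Anchors and arms lie in $\Omega$. Say that $c$ is
\textit{relevant} to $z$ if it serves $z$ or one of its arms.

\textit{Step 1: Most anchors have few relevant members.}
Call $j\le r$ \textit{steep} for $c$ if $|b_{c,jk}-b_{c,j0}|\ge0.004$ for
some $k$. The number $s_c$ of steep coordinates is $O(|b_c|^2)$, so
$\sum_cs_c=O(r)$. Suppose $c$ serves $x$, which is $z$ or an arm of $z$.
At most three coordinates have $\mu_{c,j}(0)=0$, since $x$ has at most
three nonzero entries. Let $z_i=1$ and $\mu_{c,i}(0)>0$. Setting $x_i$ to
zero gives a cell $x'\in\Omega$ with $\mu_c(x')>0$. By (c),
$\eta_c(x')\ge\ell(x')=\eta_c(x)+a_i$, so $i$ is steep. It follows that
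\begin{equation}\label{eq:relevant}
 c\text{ is relevant to at most }(s_c+3)^2\text{ anchors}.
\end{equation}
The sum of these bounds is $O(r^2)$, and the number of anchors is of
order $r^2$. So at least half of the anchors have $O(1)$ relevant
members.

\textit{Step 2: Choice of an anchor.}
Call $z$ \textit{exceptional} if some $c$ serves an arm $z^{jk}$ while
$\mu_c(z)>0$ and $\eta_c(z)=0$. In that case
$b_{c,jk}-b_{c,j0}=\ell(z)-a_j$. So $j$ is steep for $c$, and the triple
$(c,j,k)$ determines $\ell(z)$ and hence $z$. There are thus at most
$K\sum_cs_c=O(r)$ exceptional anchors. Fix an anchor $z$ that is not
exceptional and has $O(1)$ relevant members.

\textit{Step 3: One member serves almost all arms of $z$.}
Let $\mathcal C$ be the set of members that serve $z$. By (c), a relevant
$c\notin\mathcal C$ has $\mu_c(z)=0$. By the product form, the arms that
it serves all change the same coordinate. Discard these $O(1)$
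coordinates and their arms. For $c\in\mathcal C$ and a remaining arm, put
\[
 \Delta_c(j,k)=\mu_c(z^{jk})\1\{c\text{ serves }z^{jk}\}-\mu_c(z).
\]
By (d), $\sum_{c\in\mathcal C}\Delta_c(j,k)=0$.

Fix $c\in\mathcal C$, and let $d_j=\max\{0,\max_k\Delta_c(j,k)\}$. In each
coordinate with $d_j>0$, change $z$ to a maximizing category, and call
the resulting cell $x$. By additivity, $\eta_c(x)=\ell(x)<0$. So (b)
gives
\[
 1\ge\mu_c(x)=\mu_c(z)\prod_j\Big(1+\frac{d_j}{\mu_c(z)}\Big)
 \ge\sum_jd_j.
\]
The positive parts of all the $\Delta_c(j,k)$ therefore sum to at most
$K|\mathcal C|$, and so do the negative parts. By (d), some
$c_0\in\mathcal C$ has $\mu_{c_0}(z)\ge1/|\mathcal C|$. It fails to serve
at most $K|\mathcal C|^2=O(1)$ of the remaining arms.

\textit{Step 4: That member uses almost all of the cost.}
By Step 3 and additivity, $\eta_{c_0}=\ell$ on a box obtained from $\X_0$
by fixing $O(1)$ coordinates. In \eqref{eq:minnorm}, fixing them changes
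the double sum, the mean $\bar\ell=O(r)$ and the denominator each by
$O(1)$. The denominator is at least $r/K$. Hence
$|b_{c_0}|^2\ge c_*-O(1)$.

By (a), there are $O(r)$ other members, and each has $s_c=O(1)$. By
\eqref{eq:relevant}, they are relevant to $O(r)$ anchors in all. We can
therefore find two anchors, with disjoint sets of nonzero coordinates, to
which no member other than $c_0$ is relevant. By (d), $c_0$ serves both
of them and all of their arms. Every $j\le r$ is a zero coordinate of one
of the two. So all factors of $\mu_{c_0}$ are positive, and
$\eta_{c_0}=\ell$ on $\X_0$. Since $|b_{c_0}|^2\le c_*$, we have
$b_{c_0}=b^*$.
\end{proof}

\begin{lemma}\label{lem:sixstage}
Let $K\ge6$ and let $d$ be sufficiently large. Fix $h\in\mathcal H$ and
$0<\rho<1$. Let
$q_n(x,y)=K^{-r}\1\{x\in\X_0\}\Poi(y\mid n^{\ell(x)})$. For a sample of
size $n$ from $g_n=(1-\rho)h+\rho q_n$, the probability that
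$T_n(x^\circ)\ge n^{1/20}$ tends to one.
\end{lemma}

\begin{proof}
The law $q_n$ is a kernel with coefficients $Lb^*$, and $h$ is a fixed
finite mixture of kernels. So Lemma~\ref{lem:select} applies with
$\bar g_n=g_n$. Let $W(\lambda)=\prod_i(1-\lambda/\lambda_i)^2$, where
the product is over the distinct rates in $h$. Let $\mathcal E_n$ consist
of the set $\{y>L\}$ and the single points $(x,y)$ with $y\le\deg W+2$.

Consider any sequence of parameter values in $\mathcal A_n$. For
$x\in\X_0$ put $\lambda_x=n^{\ell(x)}$ and
\[
 G_x=\sum_c\pi_cw_c(x)\delta_{\lambda_c(x)},\qquad
 \tilde G_x(d\lambda)=W(\lambda)e^{-\lambda}G_x(d\lambda).
\]
We have $\int\lambda^ye^{-\lambda}dG_x=y!\,f_P(x,y)$. So the moments of
$\tilde G_x$ up to order two are within $O(L^2/\sqrt n)$ of their values
under $g_n$. Since $W$ vanishes at the rates of $h$,
\[
 |\tilde G_x|=\rho K^{-r}W(\lambda_x)e^{-\lambda_x}+o(1),\qquad
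 \int(\lambda-\lambda_x)^2\,d\tilde G_x=O(L^2/\sqrt n).
\]
The mass $|\tilde G_x|$ tends to $\rho K^{-r}$ if $x\ne0$. It tends to
zero if $x=0$, because $W(1)=0$. For $x\in\Omega$, Chebyshev's inequality
shows that $\tilde G_x$ has mass $O(L^2n^{-0.04})=o(1)$ outside
$[\lambda_x/2,2\lambda_x]$.

Keep the components $c\le J$ that have a rate at most $n^{-0.002}$ in
some cell. Each has $|\beta_c/L|^2\ge0.002^2/(d+1)$, so their number is
bounded. From any subsequence we can extract a further one along which
this number is constant and, after relabeling, all $\pi_c$, $w_c$ and
$\beta_c/L$ converge. Put
\[
 b_c=\lim\beta_c/L,\qquad\mu_c(x)=\lim\frac{\pi_cw_c(x)}{\rho K^{-r}}.
\]

We verify the conditions of Lemma~\ref{lem:rigid}. Condition (a) follows
from the definition of $\mathcal A_n$. If $\eta_c(x)<0$, then
$\lambda_c(x)\to0$, and $W(\lambda)e^{-\lambda}\to1$ as $\lambda\to0$.
The limit of $|\tilde G_x|$ then gives (b). For (c), a positive value of
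$\eta_c(x)$ is excluded because $f_P\{y>L\}\to0$. A negative value other
than $\ell(x)$ is excluded by the concentration of $\tilde G_x$. For (d),
note that $\ell\le-0.004$ on $\Omega$. So every $c\le J$ with
$\lambda_c(x)\in[\lambda_x/2,2\lambda_x]$ was kept, and the components
beyond $J$ have total weight at most $n^{-2}$. The mass and concentration
of $\tilde G_x$ now give (d).

Lemma~\ref{lem:rigid} and \eqref{eq:overshoot} apply to every such limit.
It follows that, for all large $n$, every parameter value in
$\mathcal A_n$ has a component with
\[
 \pi_c\prod_{j\le r}w_{c,j,0}\ge1/L,\qquad\lambda_c(x^\circ)\ge n^{1.07}.
\]
Apply \eqref{eq:smooth} to the factor $w_{c,d,1}$ in \eqref{eq:estimate}.
This gives
\[
 T_n(x^\circ)\ge\frac1{n+K}\,
 \E\Big[\sum_c\pi_c\lambda_c(x^\circ)\prod_{j\le r}w_{c,j,0}\Bigm|D\Big]
 \ge\frac{n^{1.07}}{(n+K)L}\,\Pi(\mathcal A_n\mid D).\qedhere
\]
\end{proof}

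\begin{proof}[Proof of Theorem~\ref{thm:six}]
The prior is invariant under relabeling the categories of each covariate.
So Lemma~\ref{lem:sixstage} holds with any cell in place of $x^\circ$,
after relabeling $q_n$. Let $x^{(1)},x^{(2)},\dots$ list every cell
infinitely often. We apply Lemma~\ref{lem:glue} with $p=2$. At stage $i$
put $\rho_i=2^{-i}/(5n_{i-1})$. Use Lemma~\ref{lem:sixstage} with
$h=h_{i-1}$ to choose $n_i$ and $q_i$ so that
$\mathcal B_i=\{T_{n_i}(x^{(i)})\ge n_i^{1/20}\}$ has probability at
least $1-2^{-i}$ under $h_i$. All rates used lie in $(0,1]$, so
$\E_{q_i}(1+Y)^2\le5$. Since $\hat m_n\ge T_n$, the limit law has the
stated properties.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:heavy}}\label{app:heavy}

Fix an integer $r\ge1$ with $r/(3r+1)>1/3-\zeta$, and put
\[
 t=3r+1,\qquad Q=K^{\lfloor d/t\rfloor},\qquad R=t^rQ.
\]
Form $t$ disjoint blocks of $\lfloor d/t\rfloor$ coordinates. Let $\X_0$
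now be the box on which any remaining coordinates are zero. Read block
$i$ in base $K$ as an integer $z_i(x)\in\{0,\dots,Q-1\}$, and define
\[
 U_0(x)=\sum_{l=0}^{r-1}R^l\sum_{i=1}^ti^{\,l}z_i(x).
\]
Each inner sum is less than $R$, so $0\le U_0<R^r$. Let $u_*$ be a most
frequent value of $U_0$ on $\X_0$. Put $U=U_0-u_*$ and
$S=\{x\in\X_0:U(x)=0\}$. Then $|S|\ge Q^t/R^r$.

All $r$ inner sums are constant on $S$. Vandermonde matrices are
invertible, so distinct points of $S$ differ in more than $r$ blocks.
Also $U_0(x)=\sum_jc_jx_j$, with $c_j\ge0$ and $(K-1)\sum_jc_j<R^r$.
Hence $1+U=\ip b\phi$ for a vector $b$ with $|b|^2\le(K+1)R^{2r}$. Set
\[
 \Lambda_*=\frac14\Big(\frac{Q}{16(d+1)(K+2)\,t^{3r^2}}\Big)^r,\qquad
 a=\frac{d+3}{\Lambda_*}.
\]
As $d$ grows, $1/a=K^{rd/(3r+1)-O(\log d)}$. We fix $d$ so large that
$2\le p<1/a$.

\begin{lemma}\label{lem:heavystage}
Fix $h\in\mathcal H$. Let $\rho=L^{10}/n$ and
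$q_n=\mathrm{Unif}(S)\otimes\Poi(n^a)$. For a sample of size $n$ from
$g_n=(1-\rho)h+\rho q_n$, the probability that $\max_xT_n(x)\ge n$ tends
to one.
\end{lemma}

\begin{proof}
\textit{Step 1: One steep component fits the large counts.} The measure
\[
 \nu(x,y)=\1\{x\in\X_0\}\,\frac{\rho}{|S|}\,L^{-10U(x)}\,
 \Poi\big(y\mid n^{a(1+U(x))}\big)
\]
is a multiple of a kernel with coefficients $aLb$. Its restriction to $S$
is $\rho q_n$. Its restriction to $\{U\ge1\}$ has mass $O(1/n)$. Its
restriction $\nu_-$ to $\{U\le-1\}$ has mass $O(L^C/n)$ and rates at most
one. Since $\Poi(\lambda)\le e\,\Poi(1)$ for $\lambda\le1$, we have
$\nu_-/g_n=O(L^C/n)$ uniformly.

Let $\tilde g_n$ be the normalization of $g_n+\nu_-$. Then
$\tilde g_n/g_n=1+O(L^C/n)$ uniformly. So
$\prod_i(\tilde g_n/g_n)(Z_i)$ has mean one and variance $o(1)$. Let
$\bar g_n$ be the normalization of $(1-\rho)h+\nu$. It satisfies
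$\bar g_n\ge(1-O(1/n))\tilde g_n$. Thus Lemma~\ref{lem:select} applies
with $c_*=(K+1)a^2R^{2r}$. We let $\mathcal E_n$ consist of the sets
$\{x\}\times[n^{a/4},\infty)$ and $\{x\}\times[n^a/2,2n^a]$ for
$x\in\X$.

\textit{Step 2: Consequences of the fit.} Fix a parameter value in
$\mathcal A_n$, and put $\eta_c(x)=\ip{\beta_c}{\phi(x)}/(aL)$. For
$x\notin S$, the first test set has $f_P$-probability at most $2L^4/n$.
Hence
\begin{equation}\label{eq:outside}
 x\notin S,\quad\eta_c(x)\ge1/3\quad\Longrightarrow\quad
 \pi_cw_c(x)\le4L^4/n.
\end{equation}
For $x\in S$, the second test set has $f_P$-probability at least
$L^{10}/(2|S|n)$. Components beyond $J$, and components whose rate at $x$
is outside $[n^a/4,4n^a]$, contribute $O(n^{-2})$ to it. Since
$J\le L^3$, we can partition $S$ into nonempty sets $S_c$, indexed by
some of the $c\le J$, such that
\[
 \pi_cw_c(x)\ge L^6/n,\qquad\eta_c(x)=1+O(1/L)\qquad(x\in S_c).
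\]
For these $c$ let $\Lambda_c=\max_x\eta_c(x)\ge1/2$. The Cauchy--Schwarz
inequality and the cost bound in $\mathcal A_n$ give
\begin{equation}\label{eq:budget}
 \sum_c\Lambda_c^2\le(d+1)(K+2)R^{2r}.
\end{equation}

\textit{Step 3: A component of small slope covers few cells.} Fix $c$ and
a set $I$ of $r$ blocks. Let $\eta_c^I$ be the part of $\eta_c$ that
comes from these blocks. Suppose $x,x'\in S_c$ differ on $I$, and
exchange their blocks in $I$. Each of the two new cells differs from a
point of $S$ in at least one and at most $r$ blocks, so neither is in
$S$. The exchange preserves the product $w_c(x)w_c(x')$. So one of the
new cells has $\pi_cw_c\ge L^6/n$, and by \eqref{eq:outside} it has
$\eta_c<1/3$. Both new cells have $\eta_c\le\Lambda_c$. Therefore
\[
 \half\le|\eta_c^I(x)-\eta_c^I(x')|\le\Lambda_c.
\]
The projection of $S_c$ onto $I$ thus has at most
$2\Lambda_c+1\le4\Lambda_c$ elements. A point of $S$ is determined by its
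first $2r+1$ blocks. Shearer's inequality gives
$|S_c|\le(4\Lambda_c)^{2+1/r}$.

\textit{Step 4: Some component is steep.} Let $\Lambda=\max_c\Lambda_c$.
By \eqref{eq:budget},
\[
 \frac{Q^{3r+1}}{R^r}\le\sum_c|S_c|
 \le16\,(4\Lambda)^{1/r}(d+1)(K+2)R^{2r}.
\]
This says that $\Lambda\ge\Lambda_*$. So on $\mathcal A_n$, some
component has $\pi_c\ge1/n$ and a rate of at least
$n^{a\Lambda_*}=n^{d+3}$ in some cell. Apply \eqref{eq:smooth} to all $d$
factors of $w_c(x)$. This gives
\[
 \sum_xT_n(x)\ge(n+K)^{-d}\,
 \E\Big[\sum_{x,c}\pi_c\lambda_c(x)\Bigm|D\Big]
 \ge\frac{n^{d+2}}{(n+K)^d}\,\Pi(\mathcal A_n\mid D).
\]
The right side exceeds $K^dn$ with probability tending to one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:heavy}]
In Lemma~\ref{lem:heavystage},
$\rho\,\E_{q_n}(1+Y)^p=O(L^{10}n^{ap-1})\to0$. Given $h_{i-1}$, we can
therefore choose $n_i$ so large that the hypotheses of
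Lemma~\ref{lem:glue} hold at stage $i$, with
$\mathcal B_i=\{\max_xT_{n_i}(x)\ge n_i\}$. Since $\hat m_n\ge T_n$, the
limit law has the stated properties.
\end{proof}

\end{document}
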